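# Contextual Bandits with Continuous Best Ads: Nearly Tight Regret Against Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Pál and Pál showed that the Lipschitz contextual bandit problem with queries in $[0,1]^a$ and ads in $[0,1]^b$ has regret exponent $\frac{d+1}{d+2}$ with $d=a+b$. In their hard instances, nearby queries have unrelated best ads. We ask how far the regret can be lowered if some best ad is a Lipschitz function of the query. The payoff function is fixed, and the queries are chosen by an adversary who knows it and sees the past. We prove upper and lower bounds that agree up to logarithmic factors, and whose exponent is given by

$$d=\frac{a^2+ab+b^2}{a+b}.$$

This lies strictly between $\max\{a,b\}$ and $a+b$. For $a=b=1$ the optimal regret is $\tilde\Theta(T^{5/7})$ instead of $\tilde\Theta(T^{3/4})$.

The formula is a special case of a general theorem. For ads in $[0,1]^b$, every totally bounded query space and every normalized concave modulus of continuity of the best ad, we determine the minimax regret against adaptive queries up to logarithmic factors. It is governed by a facility location cost of the query space. The covering and packing dimensions do not determine it, even when they are equal.

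## 1 INTRODUCTION

In the model of sponsored search of Lu et al. [2010], a search engine answers each query $x$ with an ad $y$ and earns a click with unknown probability $\mu(x,y)$. The function $\mu$ is Lipschitz in both arguments. Their algorithm divides the queries into small clusters and searches the whole ad space separately for each cluster. Their lower bound shows that this repeated search cannot be avoided, by giving each cluster an independently chosen best ad.

One would expect, however, that similar queries have similar best ads. The Lipschitz condition on $\mu$ does not imply this, since a small change in payoffs can move the maximizer a long way. If we add it as an assumption, a good ad found for one query should shorten the search for its neighbours. We want to know by how much.

We study this question for queries that may depend on earlier ads and clicks, as they do when users react to what they are shown. Such dependence is harmless to an algorithm that treats each cluster separately. It is a real obstacle to sharing discoveries, because a query can disappear just as the algorithm begins to test its best ad.

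The answer is expressed through a facility location problem. Let $(X,L)$ be the query space, and suppose that queries at distance $t$ have best ads within distance $\omega(t)$. Take a set of queries with pairwise distances at least $r$. We may open a facility at any of them at cost $1$, and each remaining query pays $\omega(t)^b$, where $t$ is its distance to the nearest facility. Opening a facility corresponds to searching the whole ad space. The other payments correspond to searching near a neighbour's best ad. Let $F(r)$ be the optimal cost for the worst such set, and let $r_T$ be the radius at which $F(r)$ crosses $Tr^{b+2}$. Formal definitions are in section 1.2.

**Theorem 1.** *For every integer $b\ge1$ there are positive constants $c,C,T_0$ with the following property. Let the ad space be $[0,1]^b$, let $X$ be a totally bounded query space, let $\omega$ be a modulus as in Definition 3, and let $T\ge T_0$. Consider Lipschitz payoff functions that have a best-ad map with modulus $\omega$.*

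- *The explore-or-imitate algorithm, given $X,b,\omega$ and $T$, has regret at most $C\,Tr_T\ln^2T$ for every such payoff function and every adaptive query adversary.*
- *For every algorithm, possibly randomized, there are such a payoff function and an adaptive query adversary for which the regret is at least $c\,Tr_T/\ln^5T$. This holds with Bernoulli payoffs.*

**Corollary 2.** *Let $X=[0,1]^a$, $a\geq1$, with the maximum norm, and let $\omega(t)=\min\{t,1\}^\beta$ for $t>0$, where $\beta\in[0,1]$. The minimax regret against adaptive queries is $\tilde\Theta\big(T^{\frac{d+1}{d+2}}\big)$, where*

$$d=b+\frac{a^2}{a+\beta b}.$$

The case $\beta=0$ places no restriction on the best ads and recovers $d=a+b$. Every $\beta>0$ gives a polynomial improvement, and $\beta=1$ gives the formula in the abstract.

Sections 1.1 and 1.2 cover earlier work and definitions. Section 1.3 derives Corollary 2 and compares it with the bounds of Lu et al. The upper bound is proved in section 2 and the lower bound in section 3.

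### 1.1 RELATED WORK

Without queries, the regret exponent for Lipschitz bandits on $[0,1]^b$ is $\frac{b+1}{b+2}$; see Kleinberg et al. [2008]. Lu et al. [2010] and Slivkins [2014] treat the contextual problem. The zooming bounds of Slivkins, and those of Krishnamurthy et al. [2020], improve on the worst case when few actions are nearly optimal. Our assumption allows all actions to be nearly optimal.

The closest line of work measures regret against Lipschitz policies. Cesa-Bianchi et al. [2017] state the bound $\tilde O(T^{\frac{a+b+1}{a+b+2}})$ for bandit feedback and observe that the known matching lower bounds do not seem to apply to this comparison class. Eldowa and Gaillard [2026] still list this rate as the best known, and improve it using two actions per round. Those papers allow the payoff function to change over time, which our upper bound does not. For a fixed payoff function with a Lipschitz optimal policy, we lower the exponent using one action per round.

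Adaptive contexts are known to increase regret in linear contextual bandits, where Jin [2026] obtains a gap polynomial in the dimension. We use the same kind of adversary as he does. Filmus et al. [2024] study adaptivity in bandit classification.

We borrow several techniques. Mixing random exploration with copying from a random peer appears in the recommendation algorithms of Awerbuch et al. [2005]. The radii in Lemma 8 follow Mettu and Plaxton [2003], and Bădoiu et al. [2005] related their sum to the facility location cost. The same lemma uses ball growing [Awerbuch, 1985]. Priors with matching moments come from functional estimation [Lepski et al., 1999]. Lemma 12 adapts the usual bandit lower bound argument [Auer et al., 2002].

### 1.2 NOTATION

The query space $(X,L)$ is a nonempty totally bounded metric space. The ad space is $Y=[0,1]^b$ with the maximum norm.

**Definition 3.** *A* modulus *is a nondecreasing concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It may jump at $0$. Write $\rho(x,x')=\omega(L(x,x'))$. An* instance *is a function $\mu:X\times Y\to[0,1]$ that satisfies*

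$$|\mu(x,y)-\mu(x',y')|\le L(x,x')+\|y-y'\| \tag{1}$$

*and has a* best-ad map *$f:X\to Y$, meaning that for all $x,x'$,*

$$\mu(x,f(x))=\mu^*(x):=\max_y\mu(x,y),\qquad \|f(x)-f(x')\|\le\rho(x,x'). \tag{2}$$

By concavity, $\rho$ is a metric and $\min\{L,1\}\le\rho\le1$. By (1), $\mu^*$ is $1$-Lipschitz. Best ads need not be unique.

In round $t$ an *adaptive query adversary* chooses $x_t$ as a function of the earlier queries, ads and payoffs. Its rule may depend on $\mu$. The algorithm then displays an ad $y_t$ and receives a payoff in $[0,1]$ whose mean, conditioned on everything before it, is $\mu(x_t,y_t)$. The *regret* is

$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\big(\mu^*(x_t)-\mu(x_t,y_t)\big).$$

The algorithm knows $X,b,\omega$ and $T$, but not $\mu$ or $f$.

**Definition 4.** *A set $Z\subseteq X$ is* $r$-separated *if its distinct points are at $L$-distance at least $r$. The* facility cost *of a finite nonempty set $Z$ is*

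$$\mathrm{fac}(Z)=\min_{\emptyset\ne S\subseteq Z}\Big(|S|+\sum_{z\in Z}\rho(z,S)^b\Big).$$

*Let $F(r)$ be the supremum of $\mathrm{fac}(Z)$ over $r$-separated sets. The* critical radius *is*

$$r_T=\sup\{r\in(0,1]:F(r)\ge Tr^{b+2}\}.$$

The function $F$ is finite, nonincreasing and at least $1$. Hence $r_T\ge T^{-1/(b+2)}$, and the inequality $F(r)\ge Tr^{b+2}$ holds for $r<r_T$ and fails for $r_T<r\le1$.

In sections 2 and 3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$, and $T$ exceeds a constant $T_0$ that depends only on $b$. A tilde hides powers of $\ln T$.

### 1.3 COMPARISON WITH Lu et al. [2010]

If $\omega(t)=1$ for all $t>0$, then $\mathrm{fac}(Z)=|Z|$, and $F$ is the packing number used by Lu et al. For other moduli, $F$ involves a second scale between $r$ and $1$.

*Proof of Corollary 2.* Let $\ell=r^{a/(a+\beta b)}\in[r,1]$, so that $\ell^{-a}=r^{-a}\ell^{\beta b}$. Given an $r$-separated set $Z$, take $S$ to be a maximal $\ell$-separated subset. This shows that

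$$F(r)\le(2/\ell)^a+(2/r)^a\ell^{\beta b}=2^{a+1}\ell^{-a}.$$

Conversely, let $Z$ be a grid of spacing $r$ with at least $r^{-a}$ points. A ball of radius $\ell$ contains at most $(3\ell/r)^a$ of them. So either $|S|\ge(3\ell)^{-a}/2$, or at least $r^{-a}/2$ points each pay at least $\ell^{\beta b}$. Thus $F(r)$ is of order $\ell^{-a}=r^{-a^2/(a+\beta b)}$, and $r_T$ is of order $T^{-1/(d+2)}$. Now apply Theorem 1. □

In the model of Lu et al., the regret exponent is determined by the covering and packing dimensions whenever the two agree. This fails for Lipschitz best ads. Take $b=1$ and $\omega(t)=\min\{t,1\}$, and let $X$ be the positive integers with $L(i,j)=1/\min\{i,j\}$ for $i\ne j$. In an $r$-separated set, every element but the largest is at most $1/r$, so the packing number is $\lfloor1/r\rfloor+1$. Both dimensions therefore equal $1$, as they do for $[0,1]$.

One facility at the largest element gives $F(r)\le2+\ln(1/r)$. The minimax regret on this space is thus $\tilde\Theta(T^{2/3})$, while on $[0,1]$ it is $\tilde\Theta(T^{5/7})$.

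## 2 EXPLORE-OR-IMITATE ALGORITHM

Each small set of queries keeps an incumbent ad and tests one challenger at a time. A new challenger is either uniformly random or close to an ad held by a neighbour. The algorithm imitates challengers whose tests are unfinished, as well as incumbents. If the adversary withdraws a query while its best ad is being tested, that ad stays in place and continues to guide the neighbours.

If $r_T\ge1/2$ the upper bound is trivial. Otherwise choose $r=2^{-J}\in(r_T,2r_T]$ with $J$ an integer. Then

$$F(r)<Tr^{b+2}\qquad\text{and}\qquad J=O(\ln T). \tag{3}$$

Let $\lambda=\lceil2\ln T\rceil$. For each *level* $j=0,\dots,J$ put

$$s_j=2^{-j},\qquad n_j=\lambda/s_j^2,\qquad B_j=\lambda/(s_jr)\ge n_j.$$

Let $Y_j$ consist of the centres of the $s_j^{-b}$ dyadic cubes of side $s_j$ in $Y$. Let $Z_j$ be a maximal $s_j$-separated subset of $X$. We call its points *sites*, and regard sites of different levels as distinct. Assign each query $x$ to a site $z_j(x)\in Z_j$ with $L(x,z_j(x))<s_j$. Every site contributes at least $s_j^b$ to the facility cost, so

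$$|Z_j|\le s_j^{-b}F(r). \tag{4}$$

Fix an optimal facility set $S_j$ for $Z_j$, and divide $Z_j$ into *clusters* as follows. Each facility is a cluster by itself. The other sites are grouped by their nearest facility and by the interval $(2^{-i-1},2^{-i}]$, $0\le i\le j$, that contains $\rho(z,S_j)$. The $\rho$-diameter $D_A$ of a cluster $A$ is at most $4\rho(z,S_j)$ for every $z\in A$. Therefore, at level $j$,

$$\#\{\text{clusters}\}\le(j+2)F(r),\qquad \sum_A|A|D_A^b\le4^bF(r). \tag{5}$$

**Algorithm Description:** Each site $z$ stores an *incumbent*, a *challenger* and a *score* $V(z)$. Initially both ads are absent and $V(z)=0$.

A site in a level-$j$ cluster $A$ *draws* a challenger as follows. With probability $1/2$ it takes a uniform ad from $Y_j$. Otherwise it picks a uniform site of $A$ and, by a fair coin, that site's incumbent or challenger. It then takes a uniform ad among those of $Y_j$ within distance $2D_A$ of the picked ad. If the picked ad is absent, it takes a uniform ad from $Y_j$.

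On receiving $x_t$, let $W_j=\max_{i\le j}V(z_i(x_t))$. For $j=0,1,\dots,J$ in turn, the algorithm *visits* $z=z_j(x_t)$ and does the following.

1. The visits to $z$ are divided into consecutive *blocks* of $B_j$ visits. If this visit begins a block, $z$ draws a new challenger.
2. Suppose that $z$ has a challenger, displayed by $z$ a total of $n\ge1$ times since it was drawn, with average payoff $\bar\mu$. If $\bar\mu+\sqrt{\lambda/n}+3s_j<W_j$, the challenger is dropped.
3. If $z$ still has a challenger, the algorithm displays it, updates $n$ and $\bar\mu$, and visits no further level. If now $n=n_j$, the ad ceases to be the challenger and receives the score $v=\bar\mu-3s_j$. If $v>V(z)+5s_j$, it becomes the incumbent and $V(z)$ is set to $v$.

If no level displays a challenger, the algorithm displays the incumbent with the highest score among the visited sites, or any ad if there is none.

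Since $B_j\ge n_j$, each challenger is dropped or scored before its site begins another block.

Lemma 5 shows that a site keeps the right ad if it draws that ad while it still needs it. Lemma 6 bounds the time spent waiting for such draws, and Lemma 7 adds up the regret. We use the following form of the inequality of Hoeffding [1963] and Azuma [1967].

**Azuma–Hoeffding Inequality.** *Suppose that terms of a sequence of $[0,1]$-valued random variables are selected, each decision being made before the term is seen. Fix $n$ and $u>0$. The probability that at least $n$ terms are selected, and that the sum of the first $n$ differs from the sum of their conditional means by more than $u$, is at most $2e^{-2u^2/n}$.*

Call the run *clean* up to a given time if, until then, every challenger $y$ of every site $z\in Z_j$ has satisfied

$$|\bar\mu-\mu(z,y)|\le\sqrt{\lambda/n}+s_j \tag{6}$$

after each of its displays. At most one challenger is drawn per round. By (1) and a union bound over challengers and values of $n$, the whole run is clean except with probability $2T^2e^{-2\lambda}\le1/T$.

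While the run is clean, the score $v$ of an ad $y$ at a site $z\in Z_j$ satisfies

$$\mu(z,y)-5s_j\le v\le\mu(z,y)-s_j. \tag{7}$$

In particular $v\le\mu(x,y)$ for every query $x$ assigned to $z$, and so $W_j\le\mu^*(x_t)$.

The *target* $y_z\in Y_j$ of $z$ is the centre of a fixed dyadic cube of side $s_j$ containing $f(z)$. Call $z$ *settled* if $V(z)\ge\mu^*(z)-11s_j$. Scores never decrease, so a settled site stays settled. A block is *early* if its site is unsettled when it begins. A *hit* is an early block whose challenger is the target.

**Lemma 5.** *Suppose that a site $z$ has a hit. From that draw onwards, as long as the run is clean, $y_z$ is the challenger or the incumbent of $z$, and $z$ begins no further early block.*

*Proof.* Let $z\in Z_j$ and $s=s_j$. We have $\mu(z,y_z)\ge\mu^*(z)-s/2$. By (6), whenever the target is examined in step 2,

$$\bar\mu+\sqrt{\lambda/n}+3s\ge\mu(z,y_z)+2s\ge\mu^*(x_t)\ge W_j.$$

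So it is not dropped. If it reaches $n_j$ displays, (7) gives it a score $v\ge\mu^*(z)-6s$. The site was unsettled at the draw and its score has not changed since, so $v>V(z)+5s$. The target becomes the incumbent and $z$ is settled. By (7), all later scores at $z$ are at most $\mu^*(z)-s\le v+5s$, so the incumbent is not replaced. □

**Lemma 6.** *Let $E_j$ be the number of early blocks of level $j$ that begin while the run is clean. Then $\mathbf E[E_j]=O(s_j^{-b}F(r)\ln T)$.*

*Proof.* Write $s=s_j$ and fix a cluster $A$. Consider such a block at a site $z\in A$, and suppose that there have been exactly $q$ hits in $A$ before it. If $q=0$, the block is a hit with conditional probability at least $p_0=s^b/2$.

If $q\ge1$, then by Lemma 5 there are $q$ distinct sites $z'\ne z$ in $A$ that hold their targets. In particular $D_A\ge s$. By (2), each of them satisfies $\|y_z-y_{z'}\|\le D_A+s\le2D_A$. At most $(4D_A/s+1)^b\le(5D_A/s)^b$ ads of $Y_j$ lie within $2D_A$ of a given ad. Hence the block is a hit with conditional probability at least

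$$p_q=\frac{q}{4|A|}\Big(\frac{s}{5D_A}\Big)^b.$$

Among the blocks with a given value of $q$, at most one is a hit. Their expected number is therefore at most $1/p_q$. Summing over $q\le\min\{|A|-1,T\}$, the cluster contributes at most

$$s^{-b}\big(2+4\cdot5^b|A|D_A^b(1+\ln T)\big).$$

Sum over the clusters and apply (5). □

**Lemma 7.** *The regret of the explore-or-imitate algorithm is $O(Tr_T\ln^2T)$.*

*Proof.* Runs that are not clean contribute at most $1$. Consider a clean run. Let $j$ be the last level visited in round $t$, and split the regret of that round as

$$\big(\mu^*(x_t)-W_j\big)+\big(W_j-\mu(x_t,y_t)\big). \tag{8}$$

We begin with the second term. If no challenger is displayed, it is at most $0$ by (7). At a challenger's first display it is at most $1$. If the challenger has $n\ge1$ earlier displays, it has survived step 2, so (6) and $n<n_j$ give

$$W_j-\mu(x_t,y_t)\le2\sqrt{\lambda/n}+5s_j\le7\sqrt{\lambda/n}.$$

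The total for one challenger is at most $1+14\sqrt{\lambda n_j}\le15\lambda/s_j$.

For the first term, suppose that all visited sites are settled at the start of the round. Then the term is at most $12s_j$. Such rounds contribute at most $12s_jn_j=12\lambda/s_j$ per challenger, and at most $12rT$ in total when no challenger is displayed.

Otherwise let $i\le j$ be the first level whose visited site is unsettled. Sites of level $0$ are always settled, so $i\ge1$, and the first term is at most $12s_{i-1}=24s_i$. The round is a visit in an early block of level $i$, and we charge the term to that block. Each early block is charged at most $24s_iB_i=24\lambda/r$.

Level $j$ draws at most $T/B_j+|Z_j|$ challengers. By (4) and Lemma 6,

$$
\begin{aligned}
\mathcal R(T)&\le1+12rT+\sum_{j=0}^J\left[\frac{27\lambda}{s_j}\Big(\frac T{B_j}+|Z_j|\Big)+\frac{24\lambda}{r}\,\mathbf E[E_j]\right]\\
&=O\big((J+1)\,Tr+r^{-b-1}F(r)\ln^2T\big).
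\end{aligned}
$$

The claim follows from (3) and $r\le2r_T$. □

This establishes the upper bound in Theorem 1.

## 3 A LOWER BOUND

We find many well-separated regions of queries and force the algorithm to search a constant fraction of a large set of ads in each region. Condition (2) works against us, since it makes the best ads of nearby regions close. We therefore put all best ads in one small box and keep the identity of that box secret for the whole game.

Three devices keep the secret. First, every box has a special slot, and the adversary changes the query as soon as any new special slot has been tried often. A change of query thus does not single out the true box. Second, once the true slot of a region has been found, the adversary switches to queries at which that slot has no advantage. Third, the payoffs of true and false slots are drawn from priors with many equal moments, so the few samples allowed cannot tell them apart.

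We first extract the regions from the facility cost.

**Lemma 8.** *Let $r\le1/2$ and let $Z$ be a nonempty $r$-separated set. There are $\delta\in[r,1]$, a positive integer $M\le(2/\delta)^b$, and $R\geq1$ subsets of $Z$ with $M$ points each and pairwise $\rho$-distance at least $\delta$, such that*

$$RM\delta^b=\Omega\big(\mathrm{fac}(Z)/\ln^{b+2}(1/r)\big).$$

*Proof.* Let $B(z,\ell)$ denote the closed $\rho$-ball in $Z$. Let $\ell(z)$ be the smallest $\ell\in\{1,\frac12,\frac14,\dots\}$ with $|B(z,\ell)|\,\ell^b\ge1$. Then $\ell(z)\in[r,1]$ and

$$|B(z,\ell(z)/2)|<(2/\ell(z))^b. \tag{9}$$

Scan $Z$ in nondecreasing order of $\ell(z)$. Add $z$ to an initially empty set $S$ unless $S$ already has a point within $\rho$-distance $2\ell(z)$ of it. At the end, $\rho(z,S)\le2\ell(z)$ for all $z$, and the balls $B(z,\ell(z))$ with $z\in S$ are disjoint.

Every point $z'$ of such a ball has $\ell(z')\ge\ell(z)$. Otherwise $\ell(z')\le\ell(z)/2$, so when $z$ was scanned $S$ had a point within $\ell(z)$ of $z'$, and hence within $2\ell(z)$ of $z$. Each of these balls therefore contributes at least $1$ to $\sum_z\ell(z)^b$. It follows that

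$$\mathrm{fac}(Z)\le(1+2^b)\sum_{z\in Z}\ell(z)^b.$$

So for some $\ell$, the set $Z'=\{z:\ell(z)=\ell\}$ satisfies $|Z'|\ell^b=\Omega(\mathrm{fac}(Z)/\ln(1/r))$.

Put $p=\lceil b\log_2(2/r)\rceil$ and $\eta=\ell/(2p)$. Start with $U=Z'$ and repeat the following until $U$ is empty. Pick $z\in U$ and let $u_i=|U\cap B(z,i\eta)|$. We have $u_0=1$ and, by (9), $u_p<2^p$. Thus $u_{i+1}\le2u_i$ for some $i<p$. Keep the set $U\cap B(z,i\eta)$ and remove $B(z,(i+1)\eta)$ from $U$.

The kept sets contain at least half of $Z'$. They have pairwise distance at least $\delta:=\max\{\eta,r\}\le\ell$, and each has fewer than $(2/\ell)^b\le2^p$ points. For some power of two $M$, the number $R$ of kept sets with size in $[M,2M)$ satisfies $RM\ge|Z'|/(4p)$. Trim these sets to $M$ points. Then $M\le(2/\delta)^b$ and $RM\delta^b\ge|Z'|\ell^b/(4p(2p)^b)$. □

**Parameters:** Put

$$r=\frac{r_T}{\ln^2T},\qquad h=\frac r{1024},\qquad k=\lceil3\ln T\rceil,\qquad \tau=\Big\lfloor\frac1{512h^2k}\Big\rfloor.$$

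Since $T^{-1/(b+2)}\le r_T\le1$, we have $1\le\tau\le T/2$, $(2/r)^b\le T$ and $\ln(1/r)=O(\ln T)$.

Choose an $r$-separated set $Z$ with $\mathrm{fac}(Z)\ge\frac12F(r)\ge\frac12T(r_T/2)^{b+2}$. Lemma 8 gives $R$ sets, which we call *regions*, with

$$RM\delta^b=\Omega\big(Tr^{b+2}\ln^{b+2}T\big). \tag{10}$$

Let $G=\lceil M/2\rceil$. As $G\le(2/\delta)^b$, the ad space contains $G$ closed cubes of side $\delta/4$ with disjoint interiors. Call them *boxes*. In each box fix $m=\lfloor128\delta/r\rfloor^b$ disjoint open cubes of side $2h$, called *slots*. Note that $m\ge\max\{128,(\delta/r)^b\}$. Put

$$H=\min\{T,\lfloor Gm\tau/64\rfloor\},\qquad R'=\lfloor T/H\rfloor.$$

By (10), $R\lfloor Gm\tau/64\rfloor=\Omega(T\ln^{b+1}T)$, which exceeds $T$ for $T\geq T_0$. Hence $R'\le R$, and we keep only $R'$ regions. We record that

$$H\ge2\tau,\qquad T/2\le R'H\le T,\qquad R'G\le T^2. \tag{11}$$

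Finally, consider the random variable

$$\xi=\frac h2\Big(\cos\theta-\cos\frac\pi k\Big)\in[-h,h].$$

Let $\nu_0$ be its law when $\theta$ is uniform on the $k$ odd multiples of $\pi/k$ in $[0,2\pi)$. Let $\nu_1$ be its law when $\theta$ is uniform on the $k$ even multiples. Then $\nu_0$ is supported on $[-h,0]$, whereas $\nu_1$ gives mass $1/k$ to

$$\gamma=h\sin^2\frac{\pi}{2k}\ge\frac h{k^2}.$$

**Lemma 9.** *Draw $\xi$, and then $\tau$ independent Bernoulli bits with mean $\frac12+\xi$.*

*(a) The laws of the bits under $\xi\sim\nu_0$ and under $\xi\sim\nu_1$ are within total variation distance $\sqrt{2/k!}$.*

*(b) Under $\xi\sim\nu_1$, with probability at least $1-2e^{-k}$, the posterior probability of $\xi=\gamma$ given the bits is at least $1/(ek)$.*

*Proof.* Write the bits as signs $\sigma_i\in\{-1,1\}$. Given $\xi$, their density with respect to the uniform distribution is

$$\Lambda_\xi(\sigma)=\prod_{i=1}^\tau(1+2\xi\sigma_i)=\sum_{I\subseteq\{1,\dots,\tau\}}(2\xi)^{|I|}\prod_{i\in I}\sigma_i.$$

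(a) The average of a trigonometric polynomial of degree less than $k$ over $k$ equally spaced angles is its constant term. So $\nu_0$ and $\nu_1$ have the same moments of order less than $k$. The products $\prod_{i\in I}\sigma_i$ are orthonormal. Since $4h^2\tau\le1$, the squared $L_2$ distance between the two mixture densities is at most

$$\sum_{j\ge k}\binom\tau j\,4\,(2h)^{2j}\le4\sum_{j\ge k}\frac1{j!}\le\frac8{k!}.$$

The total variation distance is at most half the $L_2$ distance.

(b) Given $\xi$, the sum $\Sigma=\sum_i\sigma_i$ has mean at most $2h\tau\le1/(16h)$ in absolute value. By Hoeffding's inequality,

$$\Pr\big[|\Sigma|>1/(8h)\big]\le2\exp\big(-1/(512h^2\tau)\big)\le2e^{-k}.$$

Suppose that $|\Sigma|\le1/(8h)$. Using $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, we get $|\ln\Lambda_\xi(\sigma)|\le2h|\Sigma|+4h^2\tau\le1/2$ for every $\xi\in[-h,h]$. Bayes' rule gives the claim. □

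**Hard instances:** In each region keep $2G-1\le M$ points, and split them into a singleton $P_1$ and pairs $P_2,\dots,P_G$. For each box $g$ we define an experiment $\mathbf P_g$, in which $g$ is the *true box*. It makes the following random choices.

- For each region $i$ and each box $g'$, an independent uniform slot of $g'$ is declared *special*. Its centre is $c(i,g')$.
- In each set $P_u$ of each region, an independent uniform point is declared *live*. The other point of a pair is a *dummy*.
- Given these choices, each kept point $z$ and each box $g'$ receive an independent value $\xi(z,g')$. Its law is $\nu_1$ if $z$ is live and $g'=g$, and $\nu_0$ otherwise.

Let $i(z)$ be the region of $z$. Payoffs are Bernoulli with mean

$$\mu(x,y)=\frac12+\sum_{z,g'}\xi(z,g')\Big(1-\frac{L(x,z)}h\Big)_+\Big(1-\frac{\|y-c(i(z),g')\|}h\Big)_+.$$

The adversary treats the regions one after another. On entering a region it regards all boxes as *unexposed*, and proceeds in stages $u=1,2,\dots$

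Throughout stage $u$ it repeats one query from $P_u$. This is the live point if the true box is unexposed, and the dummy otherwise. The stage ends as soon as the region's special slot in some unexposed box has received $\tau$ displays during this stage. That box then becomes *exposed*.

The adversary leaves the region after $H$ rounds or at the end of stage $G$, whichever comes first. After the last region it presents arbitrary queries. Regret is nonnegative in every round, so we ignore those final rounds. Once the random choices are fixed, this is a deterministic adaptive query adversary.

**Lemma 10.** *Every function $\mu$ produced by $\mathbf P_g$ is an instance.*

*Proof.* With either argument fixed, $\mu-\frac12$ is a sum of tents of radius $h$ and slope at most $1$ in absolute value, whose centres are at least $2h$ apart. Suppose that two points lie in different tents, at distances $u,u'$ from their centres. Their values differ by at most $(h-u)+(h-u')$, which is at most the distance between the points. In all other cases only one tent is involved. This proves (1), and also $|\mu-\frac12|\le h$.

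We define $f$ first at the queries $x$ with $L(x,z)<h$ for some kept point $z$. If $\xi(z,g)>0$, let $f(x)=c(i(z),g)$. Otherwise let $f(x)$ be a fixed corner of that special slot, where the payoff is $\frac12$. All values outside the true box are nonpositive, so $f(x)$ is a best ad in both cases.

The map is constant near each $z$. Let $x,x'$ be near distinct points $z,z'$. Then $L(x,x')\ge L(z,z')/2$, so concavity gives $\rho(x,x')\ge\rho(z,z')/2$. If $z,z'$ are in the same region, then $\|f(x)-f(x')\|\le h\le r/2\le\rho(x,x')$. If they are in different regions, both ads lie in the true box, so $\|f(x)-f(x')\|\le\delta/4\le\rho(x,x')$.

A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space [McShane, 1934]. Apply this to each coordinate of $f$ in the metric $\rho$, and truncate to $[0,1]$. At all remaining queries $\mu(x,\cdot)\equiv\frac12$, so the extension satisfies (2). □

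Fix an algorithm. It is convenient to generate its payoffs from *tapes*. For each pair $(z,g')$, prepare a sequence of independent Bernoulli bits with mean $\frac12+\xi(z,g')$. When an ad $y$ in the special slot of $g'$ is displayed for $z$, read the next bit of this tape. Return that bit with probability $1-\|y-c(i(z),g')\|/h$, and a fair coin otherwise. All other displays return fair coins. This gives the correct payoff distributions.

Under $\mathbf P_g$, call the tapes $(z,g)$ with $z$ live *sensitive*. There are $R'G\le T^2$ of them. A live query is presented in at most one stage, and the true box is unexposed during that stage. Therefore

$$\text{at most $\tau$ bits are read from each sensitive tape.} \tag{12}$$

By the *play* we mean the history of queries, ads and payoffs in the regions, together with the positions of all special slots. Let $\mathbf P_0$ be the reference experiment in which all values are drawn from $\nu_0$ and the adversary always presents the live point. Its stages and regions end by the same rules. It has no true box.

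**Lemma 11.** *For every box $g$, the laws of the play under $\mathbf P_g$ and $\mathbf P_0$ are within total variation distance $T^2\sqrt{2/k!}$.*

*Proof.* Modify $\mathbf P_g$ by drawing the values of the sensitive tapes from $\nu_0$, without changing the adversary. Condition on which points are live. By (12), the modified values affect the play only through the first $\tau$ bits of each sensitive tape. These strings are independent of each other and of the remaining randomness. By Lemma 9(a), the modification changes the law of the play by at most $T^2\sqrt{2/k!}$.

In the modified experiment, all values are independent of which points are live. The choice of the live point in a pair is not used before the stage belonging to that pair. So the query of that stage, live or dummy, is uniform on the pair given the past, the slots and the values. The same holds under $\mathbf P_0$, and all other rules agree. The two plays therefore have the same law. □

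Let $N(i,g)$ be the number of displays in the special slot of box $g$ while the adversary is in region $i$.

**Lemma 12.** *For every region $i$, $\ \sum_{g=1}^G\mathbf P_0[N(i,g)\ge\tau]\le G/2$.*

*Proof.* The region lasts at most $H\le Gm\tau/64$ rounds. So at most $G/8$ boxes receive more than $m\tau/8$ displays in their slots during the region. Let $\mathcal E_g$ be the event that at least $\tau$ of the first $\lfloor m\tau/8\rfloor$ such displays in box $g$ fall in its special slot. The sum in the lemma is at most $G/8+\sum_g\mathbf P_0[\mathcal E_g]$.

Fix $g$. Let $\mathbf Q$ be the same experiment as $\mathbf P_0$, except that in region $i$ the box $g$ is never exposed and all its slots return fair coins. Under $\mathbf Q$ the history is independent of the special slot of $g$ in region $i$, which is uniform among $m$ slots. Markov's inequality gives $\mathbf Q[\mathcal E_g]\le1/8$.

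Stop both experiments at the $\tau$-th display of that slot in region $i$, or at the end of the region if this comes first. The stopped play determines $\mathcal E_g$. Box $g$ cannot be exposed before the stopping time, so the two adversaries follow the same rule until then.

Given the slots, live points and values, the two experiments differ only in the laws of at most $\tau$ payoffs. Each has mean $\frac12+\epsilon$ with $|\epsilon|\le h$ under $\mathbf P_0$, and mean $\frac12$ under $\mathbf Q$. Each therefore contributes at most $4h^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give

$$\mathbf P_0[\mathcal E_g]\le\frac18+\sqrt{2h^2\tau}\le\frac3{16}.$$

The sum is at most $G/8+3G/16\le G/2$. □

**Lemma 13.** *For every algorithm there are an instance and an adaptive query adversary for which $\mathcal R(T)=\Omega(Tr_T/\ln^5T)$.*

*Proof.* Consider $\mathbf P_g$, and suppose that $N(i,g)<\tau$. Then the true box is never exposed in region $i$. The region lasts all $H$ rounds, because completing stage $G$ requires every box to be exposed, and all its queries are live. In at least $H-\tau\ge H/2$ of these rounds, the displayed ad is outside the special slot of $g$ and has mean payoff at most $\frac12$. If $z$ is the query in such a round, the regret of the round is at least $\gamma\cdot\mathbf 1[\xi(z,g)=\gamma]$.

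Let $\mathcal F$ be generated by the slots, the live points, the algorithm's randomness, the auxiliary coins, all non-sensitive tapes, and the first $\tau$ bits of each sensitive tape. By (12), the play is $\mathcal F$-measurable. For live $z$, the law of $\xi(z,g)$ given $\mathcal F$ is its posterior given the first $\tau$ bits of its own tape.

Let $\mathcal U\in\mathcal F$ be the event that all these posteriors give mass at least $1/(ek)$ to $\gamma$. By Lemma 9(b), $\mathcal U$ fails with probability at most $2T^2e^{-k}\le2/T$. Conditioning on $\mathcal F$ shows that the expected regret under $\mathbf P_g$ is at least

$$\frac H2\cdot\frac\gamma{ek}\sum_{i=1}^{R'}\mathbf P_g\big[N(i,g)<\tau,\ \mathcal U\big].$$

By Lemmas 11 and 12, for each region $i$ and $T\ge T_0$,

$$\frac1G\sum_{g=1}^G\mathbf P_g\big[N(i,g)<\tau,\ \mathcal U\big]\ge\frac12-T^2\sqrt{2/k!}-\frac2T\ge\frac14.$$

By (11), the regret averaged over the true box and the other random choices is at least

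$$\frac{R'H\gamma}{8ek}\ge\frac{Th}{16ek^3}=\Omega\Big(\frac{Tr_T}{\ln^5T}\Big).$$

Some fixed choice of the true box, slots, live points and values attains this average. It defines an adaptive query adversary and, by Lemma 10, an instance. □

This completes the proof of Theorem 1.

## 4 CONCLUSIONS

For a fixed Lipschitz payoff function, ads in a cube and adaptive queries, we have determined up to logarithmic factors how much continuity of the best ad reduces the regret. The packing number in the bounds of Lu et al. is replaced by a facility location cost. On cubes with Lipschitz best ads, the effective dimension falls from $a+b$ by exactly $ab/(a+b)$.

The upper bound also holds for queries fixed in advance. The lower bound uses an adversary who knows the instance and reacts to the displayed ads, and we do not claim it for oblivious queries. A factor of order $\ln^7T$ remains between the two bounds.

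Two extensions would need new ideas. Our hard instances use the geometry of the cube to place boxes and to extend the best-ad map, so general ad spaces may require a different cost function. They also let the best ad move by $h$ between queries at distance $r$, with $h$ of order $r$. This is impossible for best-ad maps with a bounded second derivative once $r$ is small, so the construction does not cover them.

## References

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Baruch Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

Baruch Awerbuch, Boaz Patt-Shamir, David Peleg, and Mark Tuttle. Improved recommendation systems. In *SODA*, 2005.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

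Mihai Bădoiu, Artur Czumaj, Piotr Indyk, and Christian Sohler. Facility location in sublinear time. In *ICALP*, 2005.

Nicolò Cesa-Bianchi, Pierre Gaillard, Claudio Gentile, and Sébastien Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

Khaled Eldowa and Pierre Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Tianyuan Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Robert Kleinberg, Aleksandrs Slivkins, and Eli Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

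Akshay Krishnamurthy, John Langford, Aleksandrs Slivkins, and Chicheng Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *Journal of Machine Learning Research*, 21, 2020.

Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

Tyler Lu, Dávid Pál, and Martin Pál. Contextual multi-armed bandits. In *AISTATS*, 2010.

Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

Ramgopal R. Mettu and C. Greg Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.

Aleksandrs Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15:2533–2568, 2014.
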